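# The Optimal Number of Independent Runs for a High-Confidence Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

The confidence of a stochastic convex optimization method can be raised by merging independent runs with a reduction function that sees only their outputs. We determine how many runs the best reduction function needs. Suppose that each run has expected error at most $\rho\epsilon$, with $\rho<1$ fixed, and that the merged solution may have error above $\epsilon$ with probability at most $\delta$. In dimension $p$, let $\tilde\rho=1-(1-\rho)(p+1)^\delta$. As $\delta\to0$, the optimal number of runs is asymptotic to $\ln(1/\delta)/\mathrm{kl}\big(\frac1{p+1}\,\big\|\,\frac{\tilde\rho}{p+1}\big)$ when $\tilde\rho$ stays above a positive constant. In higher dimensions it saturates at $(1-\rho)^{-(1+o(1))/\delta}$. Neither expression involves the accuracy, a Lipschitz constant or a condition number.

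## 1 Introduction

Many stochastic methods for convex learning problems come with a bound on their expected error. One way to obtain high confidence from such a bound is to run the method $M$ times in parallel. Lee and Bockermann [10], building on Nesterov and Vial [15], organize this as a map-and-reduce computation. Their reduction function receives $M$ vectors, has no access to the objective or the data, and returns the mean. When each run has expected error at most $\epsilon/2$, they reach error $\epsilon$ with confidence $1-\delta$ using $M=\lceil 8(DV/\epsilon)^2\ln(1/\delta)\rceil$ runs. Here $D$ is the radius of the domain and $V$ bounds the subgradients.

This number grows without bound as $\epsilon$ decreases, although the ratio of the expected error to the target stays fixed. We ask whether this growth is necessary, and how many runs are needed if the mean is replaced by the best possible reduction function.

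The growth can be avoided in two ways. An average of random length works in every dimension, but its failure probability decays only like $1/\ln M$. A point supplied by Helly's theorem gives exponential decay, at a rate that depends on the dimension. We show that these two rules, together with a mixture of them, are asymptotically optimal, including their leading constants.

We write $H_M=\sum_{s=1}^M1/s$, $a_+=\max\{a,0\}$, and $\mathrm{kl}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

### 1.1 Confidence of a Reduction Function

Let $\mathcal W\subset\mathbb R^p$ be a compact convex set with nonempty interior. Put $n=p+1$ and fix $\rho\in(0,1)$. An *instance* consists of a continuous convex function $f$ on $\mathcal W$, with minimizer $w^*$, and a distribution for the i.i.d. outputs $x_1,\dots,x_M\in\mathcal W$ of the runs, such that

$$\mathbb E[f(x_i)]-f(w^*)\le\rho\epsilon. \tag{1}$$

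A *reduction function* is a measurable, possibly randomized map from $(x_1,\dots,x_M)$ to a point $\hat w\in\mathcal W$. It may depend on all the parameters, but not on the instance. It *fails* when $f(\hat w)-f(w^*)>\epsilon$. We denote by $M^*$ the least $M$ for which some reduction function fails with probability at most $\delta$ on every instance. After shifting and rescaling $f$, we assume throughout that $f(w^*)=0$ and $\epsilon=1$.

The mean cannot achieve small $\delta$ in this setting. Take $f(w)=(M+1)w$ on $[0,1]$, and let $x_i=1$ with probability $\rho/(M+1)$ and $x_i=0$ otherwise. The failure probability of the mean then tends to $1-e^{-\rho}$.

The known alternatives need $\rho$ to be small. Robust distance estimation [8, 14] and the geometric median [12] apply to smooth, strongly convex objectives, with guarantees that require $\rho$ to be of the order of the inverse condition number. The closest work to ours is the Radon machine [9], which merges outputs by iterated Radon points. Under (1), its guarantee requires $\rho=O(1/p)$. An exact centerpoint fails only if at least $M/n$ runs fail. This gives the bound $\exp(-M\,\mathrm{kl}(\frac1n\|\rho))$, again only for $\rho<1/n$. Other approaches leave our setting by solving modified problems in further rounds [3] or by using validation data [7].

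### 1.2 Confidence of a Random-Length Average

Randomizing the number of averaged outputs already removes the obstruction above. The proof is in Appendix A.

**Theorem 1** (Confidence of a Random-Length Average). *Draw $s\in\{1,\dots,M\}$ with probability $1/(sH_M)$, and return $\hat w=\frac1s\sum_{i=1}^sx_i$. The failure probability is at most*

$$\frac1{H_M}\ln\frac1{1-\rho}.$$

*In particular, $M^*\le\lceil(1-\rho)^{-1/\delta}\rceil$ in every dimension.*

Rare large errors can spoil an average of any prescribed length, but condition (1) does not let them spoil many different scales. A random scale is used in a related way for sequence prediction in [4].

### 1.3 Confidence in a Given Dimension

For an integer $m\ge2$ and $r\in(0,1)$, define

$$I_m(r):=\mathrm{kl}\Big(\frac1m\,\Big\|\,\frac rm\Big).$$

Since $mI_m(r)=\ln\frac1r-(m-1)\ln\big(1+\frac{1-r}{m-1}\big)$, we have

$$0<\ln\frac1r-1+r\le mI_m(r)\le\ln\frac1r. \tag{2}$$

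The lower bound in (2) is also the limit as $m\to\infty$. The derivative of $mI_m(r)$ in $r$ lies in $[-1/r,0]$, so $I_m(r')/I_m(r)\to1$ as $r'\to r$, uniformly in $m$.

The next two reduction functions are constructed in Section 2 and analyzed in Appendices B and C.

**Theorem 2** (Confidence of a Helly Point). *For all $M$, $p$ and $\rho$, there is a deterministic reduction function whose failure probability is at most $\exp(-MI_n(\rho))$.*

Compared with the centerpoint bound, $\rho$ is replaced by $\rho/n$. The same guarantee is thus obtained from runs whose expected error is $n$ times larger.

**Theorem 3** (Confidence of a Mixture). *Fix $r,\tau\in(0,1)$ with $(1-r)(1-\tau)<1-\rho$. As $n\to\infty$, uniformly in $M\le n^2$, there is a reduction function whose failure probability is at most*

$$\exp\big(-(1-o(1))MI_n(r)\big)+\frac{1+o(1)}{\ln n}\ln\frac1{1-\tau}.$$

### 1.4 The Optimal Number of Runs

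The following bound holds for all reduction functions, regardless of their computational cost. The proof is in Appendix D.

**Theorem 4** (Limit on Confidence). *Fix $r\in(0,\rho)$ and $0<c<\ln\frac{1-r}{1-\rho}$. As $\delta\to0$, uniformly over all $p$ and all integers $2\le m\le p+1$ with $\delta\ln m\le c$,*

$$M^*\ge(1-o(1))\frac{\ln(1/\delta)}{I_m(r)}.$$

Combining the four theorems gives our main result (see Appendix E).

**Corollary 1** (Optimal Number of Runs). *Let $\delta\to0$, with $p$ and $\mathcal W$ depending on $\delta$ in any way. Put $\tilde\rho=1-(1-\rho)n^\delta$.*

*(i) If $\liminf\tilde\rho>0$, then*

$$M^*=(1+o(1))\frac{\ln(1/\delta)}{I_n(\tilde\rho)}.$$

*(ii) If $\limsup\tilde\rho\le0$, then*

$$\ln M^*=\frac{1+o(1)}{\delta}\ln\frac1{1-\rho}.$$

For fixed $p$ we have $\tilde\rho\to\rho$, so the exponent in Theorem 2 is exactly optimal. The number of runs is of order $p\ln(1/\delta)$ until $\ln p$ approaches $\delta^{-1}\ln\frac1{1-\rho}$. Beyond that point, a larger dimension does not change $\ln M^*$ to first order.

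## 2 Reduction Functions

Let $\mathcal G$ be the set of nonnegative continuous convex functions on $\mathcal W$. For $g\in\mathcal G$, write $z_g=(g(x_1),\dots,g(x_M))$. The reduction function does not know $f$, but it can disregard every $g$ whose values $z_g$ are implausibly large under (1). It then looks for a point that is good for all remaining $g$.

### 2.1 A Lower Confidence Limit

Given a level $\kappa>0$, define for $z\in\mathbb R_+^M$

$$L(z):=\min\Big\{\langle\mu,z\rangle:\ \mu_i>0,\ \ \sum_i\mu_i\le1,\ \ \frac1M\sum_i\ln\frac1{M\mu_i}\le\kappa\Big\}. \tag{3}$$

This is a one-sided empirical likelihood limit [16]. The feasible set is compact and contains the uniform weights. Hence $L$ is continuous, monotone, positively homogeneous and superadditive. It is also at most $\bar z:=\frac1M\sum_iz_i$.

**Lemma 1.** *The function $L$ has the following properties.*

*(a) If $Z_1,\dots,Z_M\ge0$ are i.i.d. with mean at most $\rho$, then $\mathbb P(L(Z)>\rho)\le e^{-M\kappa}$.*

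*(b) If $\kappa=I_m(r)$ and the sum of $z^1,\dots,z^m\in\mathbb R^M_+$ is at least $1$ in every coordinate, then $\sum_jL(z^j)\ge r$.*

*(c) If $z\in[0,B]^M$, then $L(z)\ge\bar z-\sqrt{2\kappa B\bar z}$.*

Part (a) rests on a maximal inequality for a statistic studied in [6, 18], proved by Ming, Shen and Wang [11]. We include its short proof in Appendix B.

### 2.2 The Helly Point

For Theorem 2, take $\kappa=I_n(\rho)$ and return a point $\hat w\in\mathcal W$ satisfying

$$\rho\,g(\hat w)\le L(z_g)\quad\text{for all }g\in\mathcal G. \tag{4}$$

We show that such a point exists for every configuration of outputs.

### 2.3 The Mixture

The hypothesis of Theorem 3 allows us to fix $\theta\in(0,1)$ with

$$(1-\theta)\big(\tau+(1-\tau)r\big)>\rho+\theta. \tag{5}$$

Set $k=\lceil n/\ln n\rceil$, $B=n/\ln^3n$, $S=\lfloor\theta B\rfloor$ and $\kappa=I_{n+k}(r)$. Let $\ell_g=\min\{z_g,B\}$, taken coordinatewise.

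A *plan* is a triple $(\eta,w,\pi)$ with $\eta\ge0$, $w\in\mathcal W$, $\pi\in\mathbb R^M_+$ and $\eta+\sum_i\pi_i=1$. Choose a plan satisfying

$$\eta\,g(w)+\frac1\tau\langle\pi,\ell_g\rangle\le1-\theta\quad\text{for all }g\in\mathcal G\text{ with }L(z_g)<\rho+\theta. \tag{6}$$

Put $\sigma=1-\eta$. If $\sigma\le\theta$, return $w$. Otherwise, draw $s\in\{1,\dots,S\}$ with probability $1/(sH_S)$, draw indices $i_1,\dots,i_s$ independently from $\pi/\sigma$, and return

$$\hat w=\eta w+\frac\sigma s\sum_{t=1}^sx_{i_t}.$$

The solution sets of (4) and (6) are compact and have closed graphs as functions of the outputs. Their lexicographically smallest elements therefore give measurable choices.

### 2.4 A Weighted Average

We do not claim that (4) or (6) can be solved efficiently. However, a simpler weighted average loses only a factor depending on $\rho$ in the exponent.

We use the following result of Cohen et al. [2]. For any $M\times n$ matrix and any $t>0$, there are row multipliers $u_i\in[0,1]$, at most $n/t$ of which differ from $1$, such that all leverage scores of the rescaled matrix are at most $t$. The last property means that $\|v\|_\infty^2\le t\|v\|_2^2$ for every $v$ in its column space.

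**Proposition 1** (Confidence of a Weighted Average). *Take such multipliers for the matrix with rows $(x_i^\top,1)$ and $t=3n/((1-\rho)M)$. Then $\hat w=\sum_iu_ix_i/\sum_iu_i$ fails with probability at most $\exp\big(-(1-\rho)^3M/(27n)\big)$.*

The proof is in Appendix F.

## 3 An Example

The run length chosen in [10, Theorem 2] corresponds to $\rho=1/2$. With this ratio, Theorems 1 and 2 and inequality (2) show that

$$M=\Big\lceil\min\big\{2^{1/\delta},\ 5.2\,(p+1)\ln(1/\delta)\big\}\Big\rceil$$

runs suffice for all $\epsilon$, $D$ and $V$. Corollary 1 gives the following optimal values as $\delta\to0$, with the constants rounded.

| Dimension | Optimal number of runs | Reduction function |
|---|---|---|
| $p=1$ | $6.95\ln(1/\delta)$ | Helly point |
| $p\to\infty$, $\ \delta\ln p\to0$ | $5.18\,p\ln(1/\delta)$ | Helly point |
| $p=\lfloor2^{1/(2\delta)}\rfloor$ | $1.92\,p\ln(1/\delta)$ | Mixture |
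| $p\ge2^{1/\delta}$ | $2^{(1+o(1))/\delta}$ | Random-length average |

Optimality here is relative to independence and condition (1). Further knowledge of the local method can give more. For example, martingale bounds give high confidence for a single stochastic gradient run with bounded subgradients [13]. Our upper bounds apply to any local method and any noise for which (1) holds.

## A Confidence Bound for a Random-Length Average

We need two consequences of classical fluctuation theory. The Sparre Andersen identity [5, Section XII.7] states that every real random walk $T_s$ with i.i.d. increments satisfies

$$\mathbb P(T_s\le0\text{ for all }s\ge1)=\exp\Big(-\sum_{s\ge1}\frac{\mathbb P(T_s>0)}s\Big). \tag{7}$$

**Lemma 2.** *Let $\alpha\in[0,1)$.*

*(a) If $U_1,U_2,\dots\ge0$ are i.i.d. with mean at most $\alpha$, then*

$$\sum_{s\ge1}\frac1s\,\mathbb P(U_1+\dots+U_s>s)\le\ln\frac1{1-\alpha}.$$

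*(b) Let $Y_t=\sum_{j=1}^ma_jN_j(t)$, where the $N_j$ are independent unit-rate Poisson processes, $a_j\ge0$, and $\sum_ja_j=\alpha$. Then*

$$\int_0^\infty\mathbb P(Y_t>t)\frac{dt}t=\ln\frac1{1-\alpha}.$$

*Proof.* (a) The running averages form a nonnegative reversed martingale. By Doob's inequality, their supremum exceeds $1$ with probability at most $\alpha$. Apply (7) to the increments $U_i-1$.

(b) The ballot theorem [17] states that a compound Poisson process with nonnegative jumps and mean $\alpha t$ satisfies $\mathbb P(Y_t\le t\text{ for all }t)=1-\alpha$. Apply (7) to $Y_{sh}-sh$ and let $h\to0$ through powers of two. By right continuity, the left side of (7) tends to $1-\alpha$.

The sum on the right side is a Riemann sum of $\mathbb P(Y_t>t)/t$. This function is piecewise continuous, is at most $m$, and is $O(t^{-2})$ by Chebyshev's inequality. The sums therefore converge to its integral. □

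*Proof of Theorem 1.* By convexity, failure implies $\sum_{i\le s}f(x_i)>s$. Average over $s$ and apply Lemma 2(a) with $U_i=f(x_i)$. The bound on $M^*$ follows from $H_M\ge\ln M$. □

## B Confidence Bound for a Helly Point

*Proof of Lemma 1.* (a) Put $Y_i=Z_i/\rho$. Let $A_j$ be the average of $\prod_{i\in Q}Y_i$ over all $j$-element subsets $Q$ of $\{1,\dots,M\}$, with $A_0=1$. For $j<M$, let $A_j^{(i)}$ be the same average over subsets omitting $i$. Then

$$A_{j+1}-A_j=\frac1M\sum_i(Y_i-1)A_j^{(i)}.$$

Let $\chi_j$ be the indicator of $\max\{A_0,\dots,A_j\}\le e^{M\kappa}$. It is nonincreasing in each $Y_i$. Conditionally on the other variables, its covariance with $Y_i$ is therefore nonpositive. Since $\mathbb EY_i\le1$, we get $\mathbb E[\chi_j(A_{j+1}-A_j)]\le0$.

The stopped value $1+\sum_{j<M}\chi_j(A_{j+1}-A_j)$ is thus nonnegative with mean at most $1$. Markov's inequality gives $\mathbb P(\max_jA_j>e^{M\kappa})\le e^{-M\kappa}$. Outside this event, for all $\lambda\in[0,1]$,

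$$\prod_i(1-\lambda+\lambda Y_i)=\sum_j\binom Mj\lambda^j(1-\lambda)^{M-j}A_j\le e^{M\kappa}.$$

Choose $\lambda$ to maximize the product. The maximum is at least $1$, so every factor is positive. Set

$$\mu_i=\frac1{M(1-\lambda+\lambda Y_i)},\qquad u=\sum_i\mu_i,\qquad v=\sum_i\mu_iY_i.$$

Then $(1-\lambda)u+\lambda v=1$, and the logarithmic derivative of the product is $M(v-u)$. Optimality gives $u=v=1$ if $0<\lambda<1$, gives $v\le u=1$ if $\lambda=0$, and gives $u\le v=1$ if $\lambda=1$. In each case $\mu$ is feasible in (3), so $L(Z)\le\rho v\le\rho$.

For (b) and (c), let $z\in[0,1]^M$ and let $\mu$ attain $L(z)$. Split the $i$th term of the last constraint in (3) into the fractions $z_i$ and $1-z_i$. Applying the log-sum inequality to each group, and using $\sum_i\mu_i\le1$, gives

$$\mathrm{kl}(\bar z\,\|\,L(z))\le\kappa. \tag{8}$$

(b) By monotonicity we may decrease the vectors until their sum equals $1$ in every coordinate. Then (8) and the joint convexity of $\mathrm{kl}$ give

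$$\mathrm{kl}\Big(\frac1m\,\Big\|\,\frac1m\sum_jL(z^j)\Big)\le\mathrm{kl}\Big(\frac1m\,\Big\|\,\frac rm\Big).$$

The claim follows because $\mathrm{kl}(\frac1m\|\cdot)$ is strictly decreasing on $[0,\frac1m]$.

(c) Apply (8) to $z/B$, and use $\mathrm{kl}(a\|b)\ge(a-b)^2/(2a)$ for $b\le a$. □

*Proof of Theorem 2.* Consider the compact convex sets $\{w\in\mathcal W:g(w)\le1\}$, where $g\in\mathcal G$ and $L(z_g)\le\rho$. Suppose that their intersection is empty. By Helly's theorem, the intersection is already empty for some $g_1,\dots,g_n$, with repetitions allowed.

By the minimax theorem, there are a probability vector $\alpha$ and a number $a>1$ such that $\sum_j\alpha_jg_j\ge a$ on $\mathcal W$. Lemma 1(b), applied to the vectors $\alpha_jz_{g_j}/a$, yields

$$\rho\ge\sum_j\alpha_jL(z_{g_j})\ge a\rho,$$

which is impossible. Hence the sets have a common point. By homogeneity, this point satisfies (4). Taking $g=f$ in (4) and applying Lemma 1(a) proves the theorem. □

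## C Confidence Bound for a Mixture

This appendix proves Theorem 3. Plans have $M+n-1$ degrees of freedom, which is too many for a direct use of Helly's theorem. We instead use the following consequence of the Carl–Pajor theorem [1]. For any vectors $\ell_1,\dots,\ell_J$ in a Hilbert space and any $k\ge1$, there is a subspace $U\subset\mathbb R^J$ of codimension less than $k$ such that

$$\Big\|\sum_jt_j\ell_j\Big\|\le C\sqrt{\frac{\ln(1+J)}k}\;\|t\|_1\max_j\|\ell_j\|\qquad\text{for all }t\in U, \tag{9}$$

where $C$ is an absolute constant. We apply it on $\mathbb R^M$ with the norm $\|z\|^2=\frac1M\sum_iz_i^2$. All $o(1)$ terms below are uniform in $\mathcal W$, in the outputs and in $M\le n^2$.

*Proof.* We first show that (6) has a solution for all large $n$. Suppose that it has none.

**Step 1: separation.** In the variables $(\eta,\eta w,\pi)$, the plans form a compact convex set on which the left side of (6) is continuous and convex. By compactness and the minimax theorem, a finite convex combination of these left sides exceeds $1-\theta$ on every plan.

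Let $g_j$ be the functions in this combination and $\alpha_j$ their weights. Abbreviate $z^j=z_{g_j}$ and $\ell_j=\ell_{g_j}$. Testing the plans with $\eta=1$, and then the plans with $\pi$ a coordinate vector, gives

$$\sum_j\alpha_jg_j>1-\theta\ \text{ on }\mathcal W,\qquad\sum_j\alpha_j\ell_j>(1-\theta)\tau\ \text{ coordinatewise}. \tag{10}$$

There are affine functions $a_j\le g_j$ with $\sum_j\alpha_ja_j\ge1-\theta$ on $\mathcal W$. To see this, approximate each $g_j$ uniformly from below by a maximum of finitely many affine functions, closely enough to preserve the first inequality in (10). The weighted sum is then a maximum of finitely many functions of the form $\sum_j\alpha_ja_j$. By the minimax theorem, some convex combination of them is at least $1-\theta$ on $\mathcal W$, and it has the same form.

**Step 2: reduction to $n+k$ functions.** Affine functions on $\mathbb R^p$ form a space of dimension $n$. By Carathéodory's theorem, we may preserve both $\sum_j\alpha_ja_j$ and $\sum_j\alpha_j\ell_j$ while keeping only $J\le M+n+1$ indices.

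By (2), $\kappa B\to0$. Since $L(\ell_j)\le L(z^j)<2$, Lemma 1(c) shows that $\bar\ell_j\le3$ for large $n$. Hence $\|\ell_j\|^2\le3B$.

Take $U$ from (9). Let $\alpha'$ be a vertex of the polytope of probability vectors satisfying

$$\sum_j\alpha_j'a_j=\sum_j\alpha_ja_j,\qquad\alpha'-\alpha\in U.$$

Including normalization, there are at most $n+k$ equality constraints. Thus $\alpha'$ has at most $n+k$ nonzero entries. Since $g_j\ge a_j$, we still have $\sum_j\alpha'_jz^j\ge1-\theta$ coordinatewise. By (9), the vector $y=\sum_j\alpha_j'\ell_j$ satisfies

$$\Big\|y-\sum_j\alpha_j\ell_j\Big\|=O\Big(\sqrt{\frac{B\ln n}k}\Big)=o(1). \tag{11}$$

**Step 3: a contradiction.** Define, coordinatewise and with $0/0=0$,

$$q=\min\{y,(1-\theta)\tau\},\qquad\ell_j'=\ell_j\,q/y,\qquad h_j=z^j-\ell_j'\ge0.$$

Then $\sum_j\alpha_j'\ell_j'=q$. Inequalities (10) and (11) give $\bar q\ge(1-\theta)\tau-o(1)$. Since $0\le\ell_j'\le\ell_j$, Lemma 1(c) yields

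$$\sum_j\alpha_j'L(\ell_j')\ge(1-\theta)\tau-o(1).$$

We also have $\sum_j\alpha_j'h_j\ge(1-\theta)(1-\tau)$ coordinatewise. Apply Lemma 1(b) with $m=n+k$, adding zero vectors if necessary, to obtain

$$\sum_j\alpha_j'L(h_j)\ge(1-\theta)(1-\tau)r.$$

By superadditivity,

$$\rho+\theta>\sum_j\alpha_j'L(z^j)\ge(1-\theta)\big(\tau+(1-\tau)r\big)-o(1).$$

This contradicts (5) for large $n$, so a plan satisfying (6) exists.

**Step 4: the failure probability.** By Lemma 1(a), inequality (6) applies to $g=f$ except with probability at most $e^{-M\kappa}$. Condition on outputs for which it applies. If $\sigma\le\theta$, then $f(w)\le(1-\theta)/\eta\le1$, and the reduction succeeds.

Otherwise put $b=\eta f(w)<1$ and $U_t=\sigma(\ell_f)_{i_t}/(1-b)$. These variables are i.i.d., and (6) gives $\mathbb EU_t\le\tau$. By convexity,

$$f(\hat w)\le b+\frac\sigma s\sum_{t=1}^sf(x_{i_t}).$$

We claim that failure implies $\sum_{t\le s}U_t>s$. If every sampled value is at most $B$, this follows from the last display. If some sampled value exceeds $B$, its term alone satisfies $U_t\ge\sigma B>\theta B\ge s$.

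Lemma 2(a) now bounds the conditional failure probability by $H_S^{-1}\ln\frac1{1-\tau}$. Finally, $H_S\sim\ln n$ and $\kappa=I_{n+k}(r)\sim I_n(r)$. □

## D Lower Bound for All Reduction Functions

This appendix proves Theorem 4. We place the outputs on the vertices of a simplex. We first show that a successful reduction function must give substantial weight to a constant fraction of the vertices. We then make one of those vertices rarer and much worse.

*Proof.* Fix a reduction function that fails with probability at most $\delta$ on every instance. Choose affinely independent points $v_1,\dots,v_m\in\mathcal W$. Choose affine functions $b_j$ on $\mathbb R^p$ with $b_j(v_i)=\mathbf 1\{i=j\}$ and $\sum_jb_j=1$. For $z\in\mathbb R_+^m$, define

$$f_z(w)=\sum_jz_j\,b_j(w)_+.$$

This function is continuous and convex, and $f_z(v_j)=z_j$. Its minimum is zero whenever $z$ has a zero coordinate.

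Associate with $\hat w$ the probability vector $a$ given by $a_j=b_j(\hat w)_+/\sum_ib_i(\hat w)_+$. The denominator is at least $1$, so $f_z(\hat w)\ge\langle z,a\rangle$. Let

$$\mathcal J=\Big\{j:a_j>\frac r{\rho m}\Big\}.$$

Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation when the outputs are uniform on the vertices.

**Step 1: many vertices receive weight.** We show that

$$\mathbb E_0|\mathcal J|\ge\gamma m \tag{12}$$

for some $\gamma>0$ depending only on $\rho$, $r$ and $c$. Since $r<\rho$, the set $\mathcal J$ is never empty. It therefore suffices to treat $m$ larger than a constant.

Choose $\rho_1\in(0,\rho)$ such that $\Delta:=\ln\frac{1-r}{1-\rho_1}-c>0$. Let $N_1,\dots,N_m$ be independent unit-rate Poisson processes, also independent of the runs and of the reduction. Put

$$z_j(t)=\rho_1N_j(t)/t,\qquad Y_t=\rho_1\sum_ja_jN_j(t).$$

If $z(t)$ has a zero coordinate and its coordinates average at most $\rho$, then $f_{z(t)}$ with uniform outputs is an instance. On that instance, $Y_t>t$ implies failure. Conditioning on $z(t)$ and applying Chebyshev's inequality to its average gives

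$$\mathbb P_0(Y_t>t)\le\delta+(1-e^{-t})^m+\frac1{(\rho-\rho_1)^2mt}.$$

Integrate this over $[A/m,A]$, where $A>1$. Using $\delta\ln m\le c$ and $1-e^{-t}\le t$, we obtain

$$\int_{A/m}^A\mathbb P_0(Y_t>t)\frac{dt}t\le c+A(1-e^{-A})^{m-1}+\frac1{(\rho-\rho_1)^2A}. \tag{13}$$

To bound the same integral from below, condition on $a$. By Lemma 2(b), the integral over $(0,\infty)$ equals $\ln\frac1{1-\rho_1}$, whatever the weights are. Since $Y_t$ has conditional variance at most $t$, the range $t>A$ contributes at most $1/((1-\rho)^2A)$.

For the range $t<A/m$, let $Y_t'=\rho_1\sum_{j\notin\mathcal J}a_jN_j(t)$. Its coefficients sum to at most $r$, and it differs from $Y_t$ with probability at most $|\mathcal J|t$. By Lemma 2(b) again, this range contributes at most $\ln\frac1{1-r}+A|\mathcal J|/m$.

Taking expectations and comparing with (13) gives

$$\frac Am\,\mathbb E_0|\mathcal J|\ge\Delta-\frac1{(1-\rho)^2A}-\frac1{(\rho-\rho_1)^2A}-A(1-e^{-A})^{m-1}.$$

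Fix a sufficiently large $A$. The right side is then at least $\Delta/2$ for all large $m$, which proves (12).

**Step 2: change of measure.** By (12), some index $j$ satisfies $\mathbb P_0(j\in\mathcal J)\ge\gamma$. Under $\mathbb P_1$, let each output equal $v_j$ with probability $r/m$, and otherwise be uniform on the remaining vertices. Take $z_j=\rho m/r$ and let all other coordinates of $z$ be zero. This defines an instance on which $j\in\mathcal J$ implies failure. Hence $\mathbb P_1(j\in\mathcal J)\le\delta$.

Under $\mathbb P_0$, the log-likelihood ratio $\Lambda=\ln(d\mathbb P_0/d\mathbb P_1)$ is a sum of $M$ i.i.d. terms. Each term equals $\ln(1/r)$ with probability $1/m$, and otherwise equals $\ln\frac{m-1}{m-r}\in[-\frac1{m-1},0]$. Its mean is $I_m(r)$. By (2), its second moment is at most

$$\frac{1+\ln^2(1/r)}m\le C_rI_m(r),$$

where $C_r$ depends only on $r$.

Put $x=MI_m(r)$. By Chebyshev's inequality, $\Lambda\le x+\sqrt{2C_rx/\gamma}$ with $\mathbb P_0$-probability at least $1-\gamma/2$. Therefore

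$$\delta\ge\mathbb E_0\big[e^{-\Lambda}\mathbf 1\{j\in\mathcal J\}\big]\ge\frac\gamma2\exp\Big(-x-\sqrt{2C_rx/\gamma}\Big).$$

It follows that $x\ge(1-o(1))\ln(1/\delta)$, uniformly in $m$, $p$ and $\mathcal W$. □

## E Asymptotics of the Optimal Number of Runs

This appendix proves Corollary 1.

*Proof.* By passing to subsequences, we may assume that $\delta\ln n\to c\in[0,\infty]$. Write $c^*=\ln\frac1{1-\rho}$.

(i) Here $c<c^*$ and $\tilde\rho\to\rho_c:=1-(1-\rho)e^c>0$. For any $r\in(0,\rho_c)$ we have $c<\ln\frac{1-r}{1-\rho}$. Theorem 4 therefore applies with $m=n$ and a constant slightly larger than $c$. Letting $r\uparrow\rho_c$, and using the uniform continuity noted after (2), gives the lower bound.

If $c=0$, the upper bound follows from Theorem 2. If $c>0$, take $r\in(\rho_c,\rho)$ and choose $\tau$ with

$$e^{-c}<1-\tau<\frac{1-\rho}{1-r}.$$

For fixed $\zeta>0$, put $M=\lceil(1+\zeta)\ln(1/\delta)/I_n(r)\rceil$. Then $n\to\infty$ and $M=O(n\ln\ln n)$, so Theorem 3 applies. Its first term is $o(\delta)$. Its second term is $\big(c^{-1}\ln\frac1{1-\tau}+o(1)\big)\delta$, where $c^{-1}\ln\frac1{1-\tau}<1$. Thus $M^*\le M$ eventually. Let $\zeta\downarrow0$ and $r\downarrow\rho_c$.

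(ii) Here $c\ge c^*$, and Theorem 1 gives the upper bound. For $c'\in(0,c^*)$, choose $r>0$ with $c'<\ln\frac{1-r}{1-\rho}$. Eventually $m=\lfloor e^{c'/\delta}\rfloor$ lies between $2$ and $n$. By Theorem 4 and (2), for small $\delta$,

$$M^*\ge(1-o(1))\frac{m\ln(1/\delta)}{\ln(1/r)}\ge m.$$

Letting $c'\uparrow c^*$ completes the proof. □

## F Confidence Bound for a Weighted Average

This appendix proves Proposition 1.

*Proof.* Put $\theta=(1-\rho)/3$ and $B=2n/\theta$. Then $t=n/(\theta M)$ and $\sum_iu_i\ge(1-\theta)M$.

Suppose that $f(\hat w)>1$. Choose an affine function $a\le f$ with $a(\hat w)>1$, and set $v_i=u_ia(x_i)$ and $s=\frac1M\sum_i(v_i)_+$. Since $\sum_iv_i=a(\hat w)\sum_iu_i>(1-\theta)M$, we have $s>1-\theta$ and $\|v\|_1\le2Ms$.

The vector $v$ lies in the column space of the rescaled matrix, so

$$\|v\|_\infty^2\le t\|v\|_2^2\le t\|v\|_\infty\|v\|_1.$$

Hence $\|v\|_\infty\le Bs$. Together with $(v_i)_+\le f(x_i)$, this gives $(1-\theta)(v_i)_+/s\le\min\{f(x_i),B\}$. Averaging over $i$, we find that failure implies

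$$\frac1M\sum_i\min\{f(x_i),B\}\ge1-\theta.$$

The summands are i.i.d. in $[0,B]$, with mean at most $\rho=1-3\theta$. By the Chernoff–Hoeffding bound, this event has probability at most

$$\exp\Big(-M\,\mathrm{kl}\Big(\frac{1-\theta}B\,\Big\|\,\frac\rho B\Big)\Big)\le\exp\Big(-\frac{M(2\theta)^2}{2B}\Big)=\exp\Big(-\frac{(1-\rho)^3M}{27n}\Big).\qquad\square$$
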